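# Replicable Lipschitz Bandits with Batched Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Lipschitz bandits in which the experiment must be replicable: a second run with the same seed and fresh noise must play the same arms, in the same batches, with probability at least $1-\rho$. We determine the minimax regret up to logarithmic factors, as a function of the horizon $T$, the parameter $\rho$, the number of batches, the ambient dimension $d$ and the zooming dimension $z$. With enough batches it is
$$\rho^{-2}(\rho^2T)^{\frac1{1+\kappa}},\qquad \kappa=\frac{d+z+2}{(d+2)(2z+1)}.$$
On the unit interval, replicability therefore turns the classical rate $T^{2/3}$ into $T^{9/13}$. An algorithm that does not know $z$ attains the optimal rate in $\mathcal O(\log\log T)$ batches, and this order is necessary. We also determine the replicable minimax regret of every compact metric space, and show that covering numbers do not characterize it.

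## 1 Introduction

Bandit algorithms are used to run experiments, such as dose-finding trials, where the options form a continuum and the outcomes arrive in groups. Feng, Huang and Wang [1] showed that the grouping is almost harmless. Their Batched Lipschitz Narrowing (BLiN) algorithm has the optimal regret $\widetilde{\mathcal O}(T^{(z+1)/(z+2)})$ although it looks at the data only $\mathcal O(\log\log T)$ times.

An experiment is also expected to be repeatable. Two runs of BLiN on one problem can eliminate different cubes and end their batches at different times. *Replicability* [4, 5] asks that the two runs coincide with high probability. It also removes a known difficulty with inference from batched data [6]. A replicable design usually equals the design of a second run, which is independent of the first run's noise. So any confidence statement that is valid for fixed designs loses at most $\rho$ of its coverage.

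We determine how much zooming survives this requirement. The upper bounds use a variant of BLiN, called R-BLiN, and the lower bounds apply to all replicable policies.

- Replicability raises the exponent of $T$ for every $z>0$.
- The ambient dimension enters the exponent, even with unlimited batches. For $z=1$ the exponent is $9/13$ if $d=1$, is $12/17$ if $d=2$, and tends to $3/4$ as $d\to\infty$.
- The upper and lower bounds match for every number of batches, and the grid may be adaptive.

**Table 1.** Regret for fixed $\rho$, up to logarithmic factors.

| algorithm | replicable | regret | $d=z=1$ | batches |
|---|---|---|---|---|
| Zooming [2], HOO [3] | no | $T^{\frac{z+1}{z+2}}$ | $T^{2/3}$ | $T$ |
| A-BLiN [1] | no | $T^{\frac{z+1}{z+2}}$ | $T^{2/3}$ | $\mathcal O(\log\log T)$ |
| R-BLiN (this paper) | yes | $T^{\frac1{1+\kappa}}$ | $T^{9/13}$ | $\mathcal O(\log\log T)$ |
| lower bound (this paper) | yes | $T^{\frac1{1+\kappa}}$ | $T^{9/13}$ | any |

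### 1.1 Settings & Preliminaries

The arm set $\mathcal A$ is a compact metric space of diameter at most $1$. Unless stated otherwise, it is $([0,1]^d,\|\cdot\|_\infty)$. The mean reward $\mu$ is $1$-Lipschitz. Pulling $x_t$ returns $\mu(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. The gap of an arm is $\Delta_x=\max\mu-\mu(x)$, and the regret is $R(T)=\sum_{t\le T}\Delta_{x_t}$.

**Definition 1.** Let $S(r)=\{x:\Delta_x\le r\}$. The zooming number $N_r$ is the largest number of points of $S(16r)$ with pairwise distances at least $r$. For real $z\in[0,d]$ and $C_z\ge1$, the class $\mathcal F(z,C_z)$ consists of the $1$-Lipschitz functions with $N_r\le C_zr^{-z}$ for all $r\in(0,1]$.

The zooming dimension $z$ is written $d_z$ in [1]. The symbol $\lesssim$ hides constants that depend on $d$ and $C_z$. A tilde also hides a power of $\log T$, which may depend on $d$.

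### 1.2 Batched feedback pattern, replicability and our results

A $B$-batch policy draws a random seed and plays $B$ batches, possibly empty, of total length $T$. The length and the arms of each batch are functions of the seed and the rewards of earlier batches. The list of the $B$ arm sequences is the *design*.

**Definition 2.** A policy is $\rho$-replicable on $\mu$ if two runs on $\mu$, with a common seed and independent noise, have the same design with probability at least $1-\rho$.

For sequential policies and for static grids, this is the definition of [5]. Throughout,
$$0<\rho\le\tfrac12,\qquad \tau:=\rho^2T\ge1,\qquad \ell:=\log(2/\rho).$$
In particular $T\ge4$. Let $R_B^*$ be the minimax expected regret over $\mathcal F(z,C_z)$ among $B$-batch policies that are $\rho$-replicable on this class. With $\kappa\in(0,1]$ as in the abstract, put
$$\eta=\frac{d+1-z}{d+2+z},\qquad \kappa_B=\kappa(1-\eta^{B-1}),\qquad \Gamma_B=\tau^{\frac1{1+\kappa_B}},\qquad \Gamma_\infty=\tau^{\frac1{1+\kappa}}.$$

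**Theorem 1.** *There is a constant $C_0(d)$ such that, for all $z\in[0,d]$, $C_z\ge C_0(d)$ and $2\le B\le T$,*
$$R_B^*=\widetilde\Theta\big(\rho^{-2}\Gamma_B\big).$$

The ordinary exponent corresponds to $1/(z+1)$ in place of $\kappa$, and $\kappa<1/(z+1)$ whenever $0<z\le d$.

**Corollary 1.** *Fix $\rho,d,z,C_z$ as above. The number of batches needed by a replicable policy to reach regret $\widetilde{\mathcal O}(\Gamma_\infty)$ is $(1+o(1))\log\log T/\log(1/\eta)$.*

The zooming dimension need not be known.

**Theorem 2.** *There is a policy, depending only on $T,\rho,d$, that uses $\mathcal O(\log\log T)$ batches and is $\rho$-replicable on every instance. Its expected regret is $\widetilde{\mathcal O}(\rho^{-2}\Gamma_\infty)$ on every class $\mathcal F(z,C_z)$.*

Now let $\mathcal A$ be any compact metric space with at least two points and diameter at most $1$. For $K\ge2$ and $0<\epsilon\le s$, a *$(K,J,s,\epsilon)$-packing* consists of $K$ sets of $J\ge1$ points each. Points in one set must be at least $\epsilon$ apart, and points in different sets at least $s$ apart. Define
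$$\Gamma(\mathcal A)=\sup_{(K,J,s,\epsilon)\text{-packings}}\min\Big\{\tau\epsilon,\ \frac{K^2}{s},\ \frac{KJs}{\epsilon^2}\Big\}.$$

**Theorem 3.** *The minimax regret of $\rho$-replicable policies over all $1$-Lipschitz functions on $\mathcal A$ lies between $c\rho^{-2}\Gamma(\mathcal A)/\ell$ and $C\rho^{-2}\Gamma(\mathcal A)\log^9T$, for universal constants $c,C>0$. The upper bound uses $\mathcal O(\log T)$ batches.*

**Remark 1.** Covering numbers do not determine this regret. Take $2^j$ points of norm $2^{-j}$ for each $j\ge0$ and one point of norm $0$. Let the distance between distinct points be the larger of their norms. This space has covering numbers of order $1/\epsilon$, like $[0,1]$.

In any packing of it, all but one of the sets consist of points of norm at least $s$, so $KJs\le4$. Together with the packings $J=1$, $s=\epsilon=2^{-j}$, this gives $\Gamma(\mathcal A)=\Theta(\tau^{2/3})$. For $[0,1]$ the value is $\Theta(\tau^{9/13})$.

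### 1.3 Related Works

Zooming bounds were introduced in [2, 3]. Batched bandits with finitely many arms were analyzed in [7, 8], and [1] treated the Lipschitz case. We use the narrowing scheme of [1] and its idea of choosing edge lengths that equalize the regret of the batches. Feng [9] removed the need to know $z$, using data-dependent edge lengths and a cap on the number of batches. Theorem 2 uses these two devices as well. Huang et al. [10] and Lyu and Huang [11] studied batches under memory limits. The separation of a coarse scale, at which samples are allocated, from a fine scale, at which arms are compared, appears in their bounds too.

Replicability was defined by Impagliazzo et al. [4] and brought to finite-armed and linear bandits by Esfandiari et al. [5]; see also Komiyama et al. [12]. The closest bandit lower bound is due to Deb and Banerjee [13]. They show that with $K$ arms, an overhead of order $K/\log K$ beyond $\rho^{-2}$ is unavoidable on some instances. The cost of making many decisions replicable at once was studied by Bun et al. [14] and Hopkins et al. [15]. We know of no earlier regret analysis for replicable Lipschitz bandits.

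Several of our tools are borrowed:

- correlated sampling [17, 18], and its combination with the exponential mechanism [19, 14];
- joint rounding of $K$ numbers at a cost of $\sqrt K$ [16, 15];
- ball growing [22].

Lemma 4 is in the spirit of fingerprinting and score attacks in differential privacy [20, 21]. It applies the score identity to a *pair* of runs, with a separate stopping time in each region. This lets it handle adaptive sampling.

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 proves the lower bounds. Appendix A deduces Theorem 1 and Corollary 1, and Appendix B proves the upper bound of Theorem 3.

## 2 Algorithm

Eliminating cubes replicably is expensive, because the two runs must agree on every borderline cube. With $K$ borderline cubes, each cube needs about $K$ times the usual number of samples. Choosing a single good cube has no such overhead. R-BLiN therefore stops narrowing early and finishes with one long jump to the final scale.

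Let $b$ be an upper bound on the number of randomized decisions, and put $\Lambda=2^{13}b^2\log^3T$.

**Measurement Rule.** To measure an arm at scale $r$ with factor $K\ge1$, pull it $\lceil\Lambda K/(\rho r)^2\rceil$ times and average the rewards. Given estimates $\widehat\mu_i$ of several candidates, write $\widehat\Delta_i=\max_j\widehat\mu_j-\widehat\mu_i$.

**Correlated Sampling.** To draw from a distribution $P$ on a finite set, read fresh independent unit exponentials $E_o$ from the seed, one for each outcome $o$. Return the outcome minimizing $E_o/P(o)$.

**Soft Elimination Rule at scale $r$.** Put
$$\vartheta_i=\tfrac\pi2\min\{1,(\widehat\Delta_i/r-1)_+\}.$$
Let $P$ be the law of the random set that contains each candidate $i$ independently with probability $\cos^2\vartheta_i$. Draw the *whole* surviving set from $P$ by one call to correlated sampling. A candidate always survives if $\widehat\Delta_i\le r$, and never survives if $\widehat\Delta_i\ge2r$.

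**Soft Selection Rule at scale $r$.** Draw one candidate by correlated sampling, with probabilities proportional to $\exp(2\widehat\mu_i\log T/r)$.

**Algorithm 1: Replicable Batched Lipschitz Narrowing (R-BLiN).**

1. Input dyadic edge lengths $1=r_0\ge r_1\ge\dots\ge r_{B-1}$ and factors $K_1,\dots,K_{B-2}$. Set $K_{B-1}=1$. Initially the only surviving cube is $[0,1]^d$.
2. For $m=1,\dots,B-1$:
   - Split the surviving cubes into cubes of edge $r_m$.
   - In one batch, measure their centers at scale $r_m$ with factor $K_m$.
   - If $m\le B-2$, apply soft elimination. If $m=B-1$, apply soft selection.
3. **Cleanup.** Play the center of the selected cube for the remaining steps.

The run is cut off if it reaches the horizon earlier.

**Definition 3.** The replicable analogue of the ACE sequence of [1] is
$$\bar r_m=\Gamma_B^{-\frac{1-\eta^m}{2z+1}}\quad(0\le m\le B-2),\qquad \bar r_{B-1}=\Gamma_B^{-\kappa_B}.$$

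This sequence is nonincreasing. Since $(d+2+z)\eta=d+1-z$, it satisfies
$$\bar r_{m-1}^{\,d+1-z}\,\bar r_m^{-d-2-z}=\Gamma_B\ \ (1\le m\le B-2),\qquad \bar r_{B-2}^{\,d+1-z}\,\bar r_{B-1}^{-d-2}=\tau\bar r_{B-1}=\Gamma_B.\tag{1}$$
The limiting scales $\bar s=\Gamma_\infty^{-1/(2z+1)}$ and $\bar\epsilon=\Gamma_\infty^{-\kappa}\le\bar s$ satisfy
$$\bar s^{-2z-1}=\bar s^{\,d+1-z}\bar\epsilon^{-d-2}=\tau\bar\epsilon=\Gamma_\infty.\tag{2}$$

**Theorem 4.** *Let $r_m$ be $\bar r_m$ rounded down to a power of two, let $K_m=C_zr_m^{-z}$ for $m\le B-2$, and let $b=B$. On $\mathcal F(z,C_z)$, R-BLiN is $\rho$-replicable and*
$$\mathbb E R(T)\lesssim B^3\rho^{-2}\Gamma_B\log^3T.$$

**Unknown zooming dimension.** Put $b_0=\lceil(4d+4)(d+3)\log\log T\rceil$ and $b=b_0+1$. When $k$ cubes of edge $r$ survive, compute
$$G=\frac{k^2}{r},\qquad \epsilon=\Big(\frac{kr^{d+1}}{\tau}\Big)^{\frac1{d+3}},\qquad F=\tau\epsilon.$$
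Here $G$ measures the cost of narrowing at the current scale, and $F$ the cost of finishing now.

- If $F>G$ and fewer than $b_0$ eliminations have been made, let $\lambda$ be the least power of two with $\lambda\ge(F/G)^{1/(4d+4)}$. Run an elimination batch with edge $r/\lambda$ and factor $k\lambda^d$.
- Otherwise, run the selection batch with edge $\min\{r,\epsilon\}$ rounded down to a power of two, and then clean up.

This is the policy of Theorem 2.

**Remark 2 (Time complexity).** Soft elimination, as written, takes time exponential in the number of cubes. Our results concern regret and batches. We do not match the linear running time of BLiN.

## 3 Regret Analysis of R-BLiN

Call a measurement at scale $r$ with factor $K$ *accurate* if its error is at most
$$\delta(r,K)=\frac{\rho r}{32b\sqrt K\log T}\le\frac r{64}.$$

**Lemma 1.** *With probability at least $1-2T^{-3}$, all completed measurements of a run are accurate.*

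*Proof.* An average of $n$ fresh rewards errs by more than $\sqrt{8\log T/n}$ with probability at most $2T^{-4}$. This radius is at most $\delta(r,K)$, and there are at most $T$ measurements. ∎

**Lemma 2.** *Suppose two runs have the same candidates, with accurate measurements at scale $r$ and factor $K$. Then soft selection gives different results with probability at most $\rho/(2b)$. The same holds for soft elimination if at most $K$ candidates have a positive survival probability in at least one of the runs.*

*Proof.* Correlated sampling from $P$ and from $P'$ returns $o$ in both runs with probability
$$\Big(\sum_{o'}\max\Big\{\frac{P(o')}{P(o)},\frac{P'(o')}{P'(o)}\Big\}\Big)^{-1}\ge\frac{\min\{P(o),P'(o)\}}{1+\mathrm{TV}(P,P')}.$$
Summing over $o$ shows that the results differ with probability at most $2\,\mathrm{TV}(P,P')$. It suffices to prove $\mathrm{TV}\le\rho/(4b)$. Write $\delta=\delta(r,K)$.

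For selection, corresponding estimates differ by at most $2\delta$. Corresponding probabilities therefore differ by a factor of at most $\exp(8\delta\log T/r)$. Hence $\mathrm{TV}\le8\delta\log T/r\le\rho/(4b)$.

For elimination, empirical gaps differ by at most $4\delta$. So $|\vartheta_i-\vartheta_i'|\le2\pi\delta/r$, and this difference is nonzero for at most $K$ candidates. Since
$$\sum_o\sqrt{P(o)P'(o)}=\prod_i\cos(\vartheta_i-\vartheta_i'),$$
Le Cam's inequality gives
$$\mathrm{TV}^2\le1-\prod_i\cos^2(\vartheta_i-\vartheta_i')\le\sum_i(\vartheta_i-\vartheta_i')^2\le K\Big(\frac{2\pi\delta}{r}\Big)^2\le\Big(\frac\rho{4b}\Big)^2.\qquad∎$$

**Lemma 3.** *Fix an optimal arm $x^*$, and suppose that all measurements so far are accurate. Then a cube containing $x^*$ survives each elimination. A cube of edge $r$ with positive survival probability has gap at most $3r$ at its center and at most $4r$ throughout. There are at most $N_r$ such cubes.*

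*Proof.* By induction, some candidate contains $x^*$. Its center has gap at most $r/2$, and errors are at most $r/4$. So its empirical gap is at most $r$, and it survives.

For the same reasons, the center of every candidate $i$ has gap at most $\widehat\Delta_i+r$. This is at most $3r$ if the candidate can survive. These centers lie in $S(16r)$ and are at least $r$ apart. ∎

On the event of Lemma 1, consider a batch that splits $k$ surviving cubes of edge $r$ into cubes of edge $r'$ and uses factor $K$. By Lemma 3 its regret is at most
$$4r\cdot k\Big(\frac r{r'}\Big)^d\cdot\frac{2\Lambda K}{(\rho r')^2}=\frac{8\Lambda}{\rho^2}\,kK\,r^{d+1}(r')^{-d-2}.\tag{3}$$
Selection at scale $r'$ returns a candidate with $\widehat\Delta_i>r'$ with probability at most $T\cdot T^{-2}$. The cleanup therefore has expected regret at most
$$2Tr'+1=2\rho^{-2}\tau r'+1.\tag{4}$$
The complement of the event of Lemma 1 adds at most $1$ to the expected regret.

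*Proof of Theorem 4.* The design is determined by the randomized decisions. Suppose two runs have agreed so far and have accurate measurements. By Lemma 3, at most $N_{r_m}\le K_m$ cubes can survive elimination $m$ in either run, so Lemma 2 applies to the next decision. The designs therefore differ with probability at most
$$b\cdot\frac\rho{2b}+4T^{-3}\le\rho.$$

In (3) we have $k\le C_zr_{m-1}^{-z}$. By (1), each of the bounds (3) and (4) is $\lesssim\Lambda\rho^{-2}\Gamma_B$. Summing over the $B$ batches proves the regret bound. ∎

*Proof of Theorem 2.* There are at most $b_0+2$ batches. The factor of each elimination equals its number of candidates, so replicability follows as above on every instance.

Work on the event of Lemma 1, and put $\Gamma'=C_z^2\Gamma_\infty$. From $k\le C_zr^{-z}$ and (2),
$$G\le\Gamma'(\bar s/r)^{2z+1},\qquad F\le\Gamma'(r/\bar s)^{\frac{d+1-z}{d+3}}.$$
If $r\ge\bar s$, these give $G\le\Gamma'$ and $FG\le\Gamma'^2$. If $r\le\bar s$, they give $F\le\Gamma'$. Thus $\min\{F,G\}\le\Gamma'$ always, and $\sqrt{FG}\le\Gamma'$ whenever $F>G$.

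In units of $\Lambda/\rho^2$, an elimination batch costs at most $8G\lambda^{2d+2}\lesssim\sqrt{FG}\le\Gamma'$, by (3). The next value of $G$ is at most $G\lambda^{2d+1}$, so $G\lesssim\Gamma'$ throughout. In the same units, selection and cleanup cost $\lesssim F+G$. It remains to bound the final value of $F$.

The volume $kr^d$ never increases, so an elimination divides $F$ by at least $\lambda^{1/(d+3)}$. While $F>\Gamma'$ we have $G\le\Gamma'<F$. The policy then keeps narrowing until the cap, with $\lambda\ge(F/\Gamma')^{1/(4d+4)}$. Each such step multiplies $\log(F/\Gamma')$ by at most
$$1-\frac1{(4d+4)(d+3)}.$$
Initially $F\le T$. By the choice of $b_0$, we have $F\le e\Gamma'$ when the selection batch starts. ∎

## 4 Lower Bounds

The lower bounds rest on one fact. Suppose the reward may vary by $r$, independently, in each of $K$ regions. Then in a typical region, roughly the first $K/(\rho r)^2$ pulls of a replicable policy are placed as if the reward there were unknown. Section 4.1 makes this precise and Section 4.2 converts it into regret bounds. Sections 4.3 and 4.4 construct the instances.

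### 4.1 Replicable Policies Sample Blindly

Write $n_j(Q)$ for the number of pulls in $Q$ during the first $j$ batches, and $n(Q)$ for the total. A *stopping rule* $\sigma$ maps designs to $\{1,\dots,B,\infty\}$, in such a way that $\{\sigma=j\}$ depends only on the first $j$ batches.

We say that $\sigma$ *sees at most $M$ pulls in $Q$* if $n_{\sigma-1}(Q)\le M$ whenever $\sigma<\infty$. Two runs *agree until $\sigma$* if $\sigma$ is finite and their first $\sigma$ batches coincide. This event does not depend on which run is used to evaluate $\sigma$.

**Lemma 4.** *Let $Q_1,\dots,Q_K$ be disjoint, and let $f_i$ vanish outside $Q_i$, with $|f_i|\le r$. Put $\mu_\theta=\mu+\sum_i\theta_if_i$. Let $\sigma_i$ see at most $M$ pulls in $Q_i$, and let $p_i(\theta)$ be the probability that two runs on $\mu_\theta$ agree until $\sigma_i$. Then $p_i$ is smooth in $\theta_i$. If the policy is $\rho$-replicable on $\mu_\theta$, then*
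$$\sum_{i=1}^K\Big|\frac{\partial p_i}{\partial\theta_i}(\theta)\Big|\le6\rho r\sqrt{KM\ell}.$$

*Proof.* Let $a,a'$ be the two designs and $\xi,\xi'$ the two noise sequences. Let $\mathcal T_i$ be the set of steps in the first $\sigma_i(a')-1$ batches of $a'$, taken to be empty if $\sigma_i(a')=\infty$. Define
$$Z_i=\sum_{t\in\mathcal T_i}f_i(x_t')\xi_t,\qquad Z_i'=\sum_{t\in\mathcal T_i}f_i(x_t')\xi_t',\qquad V_i=\sum_{t\in\mathcal T_i}f_i(x_t')^2\le Mr^2.$$
Note that $Z_i$ pairs the arms of the second run with the noise of the first.

Let $E_i$ be the event of agreement until $\sigma_i$. Its part with $\sigma_i=j$ is determined by the seed and the rewards of the first $j-1$ batches of both runs. On this event $x_t=x_t'$ for $t\in\mathcal T_i$. A Gaussian change of measure, summed over $j$, gives
$$p_i(\theta+ue_i)=\mathbb E_\theta\big[\mathbf 1_{E_i}\exp\big(u(Z_i+Z_i')-u^2V_i\big)\big].$$
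We may differentiate under the expectation, because $|Z_i+Z_i'|\le r\sum_t(|\xi_t|+|\xi_t'|)$ has all exponential moments. By symmetry between the runs,
$$\partial p_i/\partial\theta_i=2\,\mathbb E_\theta[\mathbf 1_{E_i}Z_i].$$

The noise $\xi$ is independent of $a'$, and the $Q_i$ are disjoint. So, given $a'$, the $Z_i$ are independent centered Gaussians with total variance at most $V=KMr^2$.

Let $D$ be the index of the first batch in which the designs differ, with $D=\infty$ if there is none. Then $E_i=\{\sigma_i(a')<D\}$. Let $s_i$ be the sign of $\partial p_i/\partial\theta_i$. Since $\mathbb EZ_i=0$,
$$\sum_i\Big|\frac{\partial p_i}{\partial\theta_i}\Big|=-2\,\mathbb E\sum_{i:\,\sigma_i(a')\ge D}s_iZ_i\le2\,\mathbb E[\mathbf 1_{\{D<\infty\}}Y],\qquad Y=\max_j\Big|\sum_{i:\,\sigma_i(a')\ge j}s_iZ_i\Big|.$$

Given $a'$, order the indices by decreasing $\sigma_i(a')$. The sums in $Y$ are then partial sums of independent Gaussians, so the maximal inequality gives $\mathbb P(Y>y)\le2e^{-y^2/(2V)}$. Also $\mathbb P(D<\infty)\le\rho$. With $y_0=\sqrt{2V\ell}$,
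$$\mathbb E[\mathbf 1_{\{D<\infty\}}Y]\le\int_0^\infty\min\{\rho,2e^{-y^2/(2V)}\}\,dy\le\rho\Big(y_0+\frac V{y_0}\Big)\le2\rho y_0.$$
The claim follows from $4\sqrt2\le6$. ∎

### 4.2 From Blind Sampling to Regret

Consider a finite forest with levels $0,\dots,L+1$. Level $m$ has $K_m$ nodes, all with the same number of children. The nodes of level $L+1$ are the leaves.

A random *layout* assigns to each node $v$ a region $Q_v$ and a function $\phi_v$ that vanishes outside $Q_v$. Regions on one level are disjoint, and the region of a child lies inside that of its parent. Given a fixed function $g$ and *heights* $\theta_v\in[0,1]$, set
$$\mu_\theta=g+\sum_v\Big(\prod_{w\preceq v}\theta_w\Big)\phi_v,$$
where the product runs over $v$ and its ancestors. Setting $\theta_v=0$ erases the whole subtree of $v$, including $v$.

**Definition 4.** This is a *hard family* for a class $\mathcal F$, with scales $r_0,\dots,r_{L+1}=\epsilon$ and parameters $J_0,\dots,J_L$, if the following hold.

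1. On level $m$ we have $|\phi_v|\le r_m/2$ and $\sum_{j\ge m}r_j\le2r_m$. Moreover, $\mu_\theta\in\mathcal F$ whenever at most one leaf has nonzero height.
2. If all leaves have height $0$ and $\theta_v=0$ for a node $v$ on level $m\le L+1$, then every arm in $Q_v$ has gap at least $r_m/8$.
3. If a leaf $v$ and its ancestors have height $1$ and the other leaves have height $0$, then every arm outside $Q_v$ has gap at least $\epsilon/8$.
4. Let $v$ be on level $m\le L$. Condition on $Q_v$ and on all $\phi_w$ outside the subtree of $v$. Then the region of a uniformly random child of $v$ contains any given arm with probability at most $1/J_m$.

**Theorem 5.** *Let $\mathcal F$ have a hard family. Consider a policy that is $\rho$-replicable on $\mathcal F$, with worst-case expected regret $R$. There is a universal $c>0$ such that:*

*(a) for any number of batches,*
$$R\ge\frac{c^{L+1}}{\rho^2\ell}\min\Big\{\tau\epsilon,\ \frac{K_LJ_Lr_L}{\epsilon^2},\ \frac{K_L^2}{r_L}\Big\};$$

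*(b) for $B=L+2$ batches,*
$$R\ge\frac{c^{L+1}}{\rho^2\ell}\min\Big\{\tau\epsilon,\ \frac{K_LJ_Lr_L}{\epsilon^2},\ \min_{0\le m<L}\frac{K_mJ_mr_mK_{m+1}}{r_{m+1}^2}\Big\}.$$

The proof uses the following random experiment. Draw the layout, and give the leaves height $0$. Give the other nodes independent heights with law
$$\tfrac13\delta_0+\tfrac13\mathrm{Unif}[0,1]+\tfrac13\delta_1.$$
Independently, let $v_0,\dots,v_{L+1}$ be the path to a uniformly random leaf, and abbreviate $Q_m=Q_{v_m}$. Run the policy twice on $\mu_\theta$ with a common seed. Put
$$\gamma=\frac1{320(L+1)3^{L+1}},\qquad M_m=\frac{\gamma^2K_m}{\rho^2r_m^2\ell}\ \ (m\le L),\qquad M_{L+1}=\frac{\gamma^2}{\rho^2\epsilon^2\ell}.$$

**Lemma 5.** *Fix $m\le L$. Let $\sigma$ be a stopping rule, defined from the regions $Q_m$ and $Q_{m+1}$, that sees at most $M_m$ pulls in $Q_m$. The event $E$ that the runs agree until $\sigma$ satisfies*
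$$\mathbb P(E)\le\mathbb P(E\mid\theta_{v_m}=0)+18\gamma.\tag{5}$$
*Moreover,*
$$\mathbb E[n(Q_m)\mid\theta_{v_m}=0]\le\frac{24R}{K_mr_m},\qquad \mathbb E[n(Q_{m+1})\mid\theta_{v_m}=0]\le\frac{24R}{K_mJ_mr_m}.\tag{6}$$

*Proof.* Condition on the layout, on the heights outside level $m$, and on the index $j$ for which $v_{m+1}$ is the $j$-th child of $v_m$. The node $v_m$ is still uniform on its level. As a function of the level-$m$ heights, the reward has the form of Lemma 4 with $r=r_m$.

For each level-$m$ node $v$, let $p_v$ be the agreement probability for the rule defined from $v$ and its $j$-th child. Then
$$p_v(\theta)\le p_v(\theta^{v\to0})+\int_0^1|\partial_vp_v(\theta^{v\to u})|\,du,$$
where $\theta^{v\to u}$ has $\theta_v$ replaced by $u$. The law of $\theta_v$ dominates one third of Lebesgue measure on $[0,1]$. So the integral has expectation at most $3\,\mathbb E|\partial_vp_v(\theta)|$. Lemma 4 gives $\sum_v|\partial_vp_v|\le6\gamma K_m$ at every $\theta$. Averaging over $v$ proves (5).

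By property 2,
$$\mathbb E\sum_{v\text{ on level }m}\mathbf 1_{\{\theta_v=0\}}n(Q_v)\le\frac{8R}{r_m}.$$
Multiplying by $3/K_m$ gives the first bound in (6). When $\theta_v=0$, the run depends on the layout only through the functions outside the subtree of $v$. Property 4 then gives the second bound. ∎

**Lemma 6.** *If $\mathbb P\big(\text{the designs coincide and }n_{B-1}(Q_{L+1})>M_{L+1}\big)\le20(L+1)\gamma$, then $R\ge T\epsilon/256$.*

*Proof.* Suppose $R<T\epsilon/256$. Condition on $\theta_{v_0}=\dots=\theta_{v_L}=1$, which has probability $3^{-(L+1)}$. The event in the hypothesis then has conditional probability at most $1/16$. By property 2 and Markov's inequality, $n(Q_{L+1})>T/2$ has conditional probability at most $16R/(T\epsilon)\le1/16$. The designs coincide with probability at least $1/2$ on every instance. Hence the event
$$E=\{\text{the designs coincide},\ n_{B-1}(Q_{L+1})\le M_{L+1},\ n(Q_{L+1})\le T/2\}$$
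has conditional probability at least $3/8$.

Define $\sigma=B$ if both count conditions hold, and $\sigma=\infty$ otherwise. Then $E$ is agreement until $\sigma$. Raise the height of the leaf $v_{L+1}$ from $0$ to $1$. By Lemma 4 with $K=1$, this changes the probability of $E$ by at most $6\gamma\le1/8$.

On the raised instances, $E$ therefore has average probability at least $1/4$. Property 3 gives $R\ge\frac14\cdot\frac T2\cdot\frac\epsilon8$, a contradiction. ∎

*Proof of Theorem 5.* (a) Regard the policy as having $B=T$ batches of one pull each. It is still replicable. Let $\sigma$ be the first $t$ with $n_t(Q_L)>M_L$ or $n_t(Q_{L+1})>M_{L+1}$. This rule sees at most $M_L$ pulls in $Q_L$.

The event in Lemma 6 implies agreement until $\sigma$. By Lemma 5 and Markov's inequality, its probability is at most
$$18\gamma+\frac{24R}{K_Lr_LM_L}+\frac{24R}{K_LJ_Lr_LM_{L+1}}.$$
If both fractions are at most $\gamma$, Lemma 6 applies. Otherwise one of them exceeds $\gamma$. Substituting the values of $M_L$ and $M_{L+1}$ gives (a) in each case.

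(b) For $0\le m\le L$, set $\sigma_m=m+1$ if
$$n_m(Q_m)\le M_m\quad\text{and}\quad n_{m+1}(Q_{m+1})>M_{m+1},$$
and set $\sigma_m=\infty$ otherwise. We have $n_0(Q_0)=0\le M_0$ and $B-1=L+1$. So the event in Lemma 6 implies agreement until $\sigma_m$ for some $m$. By Lemma 5 its probability is at most
$$\sum_{m=0}^L\Big(18\gamma+\frac{24R}{K_mJ_mr_mM_{m+1}}\Big).$$
Again, either every fraction is at most $\gamma$ and Lemma 6 applies, or some fraction exceeds $\gamma$. This proves (b). ∎

The argument never uses the lengths of the batches, so it covers adaptive grids directly.

### 4.3 Lower Bound for General Metric Spaces

*Proof of the lower bound in Theorem 3.* Let $P_1,\dots,P_K$ be a $(K,J,s,\epsilon)$-packing. Define
$$\phi_i(x)=\tfrac12\big(\tfrac s2-\mathrm{dist}(x,P_i)\big)_+,\qquad \phi_y(x)=\tfrac12\big(\tfrac\epsilon2-\mathrm{dist}(x,y)\big)_+.$$
Take $L=0$, $r_0=s$ and $J_0=J$. The roots are $i=1,\dots,K-1$, and the children of $i$ are the points $y\in P_i$. The region of a node is the set where its function is positive. Put $g=\phi_K+\frac12\phi_{y_0}$ for some $y_0\in P_K$.

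The terms of each of the two scales are nonnegative and have disjoint regions. So their sum equals their maximum and is $\frac12$-Lipschitz. Hence $\mu_\theta$ is $1$-Lipschitz, and property 1 holds.

The maximum of $g$ is $s/4+\epsilon/8$. With no leaf raised, the reward in the root regions is at most $s/4$, and it is $0$ in a root region of height $0$. A fully raised leaf reaches $s/4+\epsilon/4$. This gives properties 2 and 3. Property 4 holds because the $J$ children have disjoint regions.

Apply Theorem 5(a) with $K_0=K-1\ge K/2$, and take the supremum over packings. ∎

### 4.4 Lower Bound for a Given Zooming Dimension

To keep the zooming numbers small, the reward must decay away from a $z$-dimensional set. We combine the linear decay used in [1] with a nested construction as in [2], and shift each level at random.

Fix dyadic scales with $r_0=1/4$ and $r_{m+1}\le r_m/4$. There is one root, with region $(0,r_0)^d$. Given a node $v$ on level $m\le L$ with $Q_v=q+(0,r_m)^d$, construct its children as follows.

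1. Draw $u_v$ uniformly from $[r_m/4,r_m/2]^d$, independently of everything else. The *core* of $v$ is $q+u_v+(0,r_m/4)^d$.
2. Halve the core repeatedly until the edge is $r_{m+1}$. At the $j$-th halving, keep a fixed choice of $2^{\lfloor jz\rfloor-\lfloor(j-1)z\rfloor}\le2^d$ subcubes of each kept cube.

The final open cubes are the children of $v$. Let $U_v$ be their union, and set
$$\phi_v(x)=\big(r_m/4-\mathrm{dist}(x,U_v)\big)_+.$$
For a leaf, set $\phi_v(x)=\mathrm{dist}(x,Q_v^c)$, a cone of height $\epsilon/2$. Finally put $H=\sum_{m\le L}r_m/4$ and $x_0=(\frac34,\dots,\frac34)$, and let
$$g(x)=\big(H+\epsilon/4-\|x-x_0\|_\infty\big)_+.$$
Since $H+\epsilon/4\le1/12$, the function $g$ vanishes on the root cube.

**Lemma 7.** *For $C_z\ge C_0(d)$, this is a hard family for $\mathcal F(z,C_z)$, with*
$$J_m=\Big(\frac{r_m}{4r_{m+1}}\Big)^d,\qquad c_d^{\,m+1}r_m^{-z}\le K_m\le r_m^{-z}.$$

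*Proof.* A node on level $m$ has between $\frac12(r_m/4r_{m+1})^z$ and $(r_m/4r_{m+1})^z$ children. This gives the bounds on $K_m$. Property 4 follows from the uniform shift $u_v$.

With no leaf raised, the reward is at most $H$ on the root cube. It is at most $H-r_m/4$ on a node of level $m\le L$ and height $0$. The maximum of $g$ is $H+\epsilon/4$, and a fully raised leaf reaches $H+\epsilon/2$. These facts give properties 2 and 3.

The size conditions in property 1 are immediate. Each $\phi_v$ is $1$-Lipschitz, vanishes outside $Q_v$, and is constant on the children of $v$. So at almost every point at most one term of $\mu_\theta$ has a nonzero gradient, and $\mu_\theta$ is $1$-Lipschitz.

It remains to bound $N_r$. Let $U$ be the union of the leaves. For every dyadic $r\in[\epsilon,1]$, the set $U$ is covered by at most $r^{-z}$ cubes of edge $r$:

- for $r_{m+1}\le r\le r_m/4$, use the kept cubes, of which there are at most $K_m(r_m/4r)^z$;
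- for $r_m/4\le r\le r_m$, use one cube for each of the $K_m$ cores;
- for $r\ge r_0$, use a single cube.

Let $x\notin U$ lie in the root cube, and let $v$, on level $m$, be the deepest node containing it. Then
$$\Delta_x\ge H-\mu_\theta(x)\ge\min\{r_m/4,\mathrm{dist}(x,U_v)\}+\sum_{m<j\le L}r_j/4\ge\tfrac14\mathrm{dist}(x,U).$$
Outside the root cube, $\Delta_x\ge\min\{1/16,\|x-x_0\|_\infty\}$. So $S(16r)$ lies within distance $256r$ of $U\cup\{x_0\}$. This gives $N_r\le C_0(d)r^{-z}$ for $r\ge\epsilon/128$.

For $r<\epsilon/128$, every arm in $S(16r)$ has reward above $H+\epsilon/8$. Such an arm lies on the cone $g$, or on the single raised leaf, whose cone must then have slope at least $1/4$. So $S(16r)$ lies in two balls of radius $64r$, and $N_r\le C_0(d)$. ∎

**Theorem 6.** *For $C_z\ge C_0(d)$ and $B\ge2$, there is $c=c(d)>0$ such that*
$$R_B^*\ge\frac1{\rho^2\ell}\max\{c\,\Gamma_\infty,\ c^B\Gamma_B\}.$$

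*Proof.* For the first bound take $L=1$. Let $r_1$ and $r_2$ be $\bar s/16$ and $\bar\epsilon/64$, rounded down to powers of two. By Lemma 7 and (2), each term in Theorem 5(a) is at least a constant times $\Gamma_\infty$.

For the second bound take $L=B-2$. Let $r_m$ be $4^{-(m+1)}\bar r_m$, rounded down to a power of two. By Lemma 7 and (1), each term in Theorem 5(b) is at least $c_1^B\Gamma_B$, for some $c_1=c_1(d)>0$. ∎

## 5 Conclusion

Batching leaves the regret exponent of Lipschitz bandits unchanged once $\mathcal O(\log\log T)$ batches are allowed. Replicability raises it whenever the zooming dimension is positive. A replicable policy can afford to narrow only down to an intermediate scale. Below that scale it must search blindly, and so it pays for the ambient dimension. We determined the resulting regret for every number of batches on the cube, and without a batch limit on every compact metric space. The exact logarithmic factors remain open, as does attaining these rates in polynomial time.

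## Appendix A. Proofs of Theorem 1 and Corollary 1

Since $0\le\kappa_B\le\kappa\le1$,
$$\tau^{\kappa\eta^{B-1}/4}\le\Gamma_B/\Gamma_\infty\le\tau^{\eta^{B-1}}.\tag{7}$$
Put $B_0=1+\lceil\log\log T/\log(1/\eta)\rceil$, and note that $\log(1/\eta)\ge1/(d+2)$.

For $B\le B_0$, the factors $B^3$ and $c^{-B}$ are bounded by a constant times a power of $\log T$. So is $\ell$, because $\tau\ge1$. Theorems 4 and 6 therefore match.

For $B>B_0$, (7) gives $\Gamma_\infty\le\Gamma_B\le\Gamma_{B_0}\le e\Gamma_\infty$. Use Theorem 4 with $B_0$ batches and the first bound of Theorem 6. This proves Theorem 1.

The same computation shows that $B_0$ batches suffice in Corollary 1. Conversely, suppose $B$ batches give regret $\widetilde{\mathcal O}(\Gamma_\infty)$. Then Theorem 1 and (7) give $\eta^{B-1}\log T=\mathcal O(\log\log T)$. Hence $B\ge(1-o(1))\log\log T/\log(1/\eta)$. ∎

## Appendix B. Proof of the Upper Bound in Theorem 3

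Constants in this appendix are universal. Write $\Gamma=\Gamma(\mathcal A)\in(0,\tau]$ and $\epsilon=2\Gamma/\tau$. Since $\tau\epsilon>\Gamma$, every $(K,J,s,\epsilon)$-packing satisfies
$$\min\{K^2/s,\ KJs/\epsilon^2\}\le\Gamma.\tag{8}$$

Let $P$ be a maximal $\epsilon$-separated set. If $|P|=1$, playing its only point gives regret at most $T\epsilon=2\Gamma/\rho^2$. Otherwise $\epsilon\le1$, and (8) with $J=1$ and $s=\epsilon$ gives
$$2\le|P|\le\Gamma\epsilon\le T.$$
In particular $\epsilon\ge1/T$. Put $h=\lceil\log_2T\rceil+1$.

**Lemma 8.** *Let $s\ge h\epsilon$. Every $A\subseteq P$ can be partitioned into at most $k_s=h\sqrt{\Gamma s}$ clusters and a remainder of at most $h^3\Gamma\epsilon^2/s$ points. Each cluster lies within distance $s$ of one of its points, called its center.*

*Proof.* Put $s'=s/h\ge\epsilon$. Pick a point $x$ of the current set, and let $A_j$ be the part of that set within distance $js'$ of $x$. Since $|P|<2^h$, some $j<h$ satisfies $|A_{j+1}|\le2|A_j|$. Make $A_j$ a cluster, set aside $A_{j+1}\setminus A_j$, and continue with the other points.

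The resulting clusters are more than $s'$ apart and contain at least half of $A$. Let their sizes be $J_1\ge J_2\ge\cdots$. For $K>\sqrt{\Gamma s}>1$, the first $K$ clusters contain a $(K,J_K,s',\epsilon)$-packing with $K^2/s'>\Gamma$. So (8) gives $J_K\le h\Gamma\epsilon^2/(Ks)$.

Move the clusters of rank above $\sqrt{\Gamma s}$ to the remainder. Their total size is at most $h^2\Gamma\epsilon^2/s$. Now repeat the procedure on the points set aside. It ends after at most $h$ passes. ∎

**The policy.** Take $b=2h+1$. Initially all points of $P$ are active. To *freeze* a point means to measure it at scale $\epsilon$ with factor $1$, store the estimate, and make the point inactive. For $s=1,\frac12,\frac14,\dots$, while $s\ge h\epsilon$, run one batch:

1. Partition the active set by Lemma 8. Freeze the remainder, and measure the cluster centers at scale $2s$ with factor $k_s$.
2. Let $v$ be the largest stored estimate, rounded down to the grid $\epsilon(\mathbb Z+u)$. Here $u\in[0,1]$ is a fresh uniform number from the seed. If nothing is stored, let $v=-\infty$.
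3. Apply soft elimination at scale $2s$ to the clusters, using $\widehat\Delta_i=\max\{v,\max_j\widehat\mu_j\}-\widehat\mu_i$.

After the loop, freeze all active points. Apply soft selection at scale $\epsilon$ to the frozen points, and play the result until the end. There are at most $h+2$ batches.

**Replicability.** Suppose two runs have agreed so far and have accurate measurements. They round $v$ differently with probability at most $2\delta(\epsilon,1)/\epsilon\le\rho/(2b)$. If they obtain the same $v$, the proof of Lemma 2 applies unchanged. There are at most $b$ decisions, so the policy is $\rho$-replicable as in Theorem 4.

**Regret.** Assume that all measurements are accurate, and let $p^*$ be a best point of $P$. If $p^*$ lies in a cluster, that cluster has empirical gap at most $3s/2$ and survives. So $p^*$ is always active or frozen, and
$$\max\{v,\max_j\widehat\mu_j\}\ge\mu(p^*)-5s/4.$$
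Consequently, every point of a surviving cluster has gap at most $8s$. Every point played at stage $s$ therefore has gap at most $16s$, and the regret of that stage is
$$\lesssim s\cdot\frac\Lambda{\rho^2}\Big(\frac{k_s^2}{s^2}+\frac{h^3\Gamma\epsilon^2}{s}\cdot\frac1{\epsilon^2}\Big)\lesssim\frac{h^3\Lambda\Gamma}{\rho^2}.$$

The final freezing plays at most $\Gamma\epsilon$ points, each of gap at most $16h\epsilon$. Its regret is $\lesssim h\Lambda\Gamma/\rho^2$. Except with probability $1/T$, the selected point has gap at most $3\epsilon$. So the cleanup costs $\lesssim\Gamma/\rho^2$ in expectation.

There are at most $h$ stages, and $\Lambda\lesssim\log^5T$. The total expected regret is $\lesssim\rho^{-2}\Gamma\log^9T$. ∎
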